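# Semidefinite Refutation of Covering Formulas without Partitions, and a Threshold for Random (2+p)-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, van Maaren and Warners proved that their semidefinite 'gap' relaxation refutes covering formulas built from two partitions, among them the pigeonhole formulas. We remove both partitions. A deterministic criterion, which contains their theorem, admits overlapping sets and conflict graphs without cliques, subject to eigenvalue and cut conditions. Moreover, any conflict graph of bounded degree that is $\Omega(n)$ edges away from bipartite, together with a large enough linear number of random triples, is refuted in polynomial time with high probability. The method yields a sharp threshold for random formulas with $cn$ clauses of length two and $m$ clauses of length three. For fixed $c>1/2$, a large enough linear $m$ suffices for polynomial-time refutation, although resolution needs exponential size when $c<1$. For fixed $c<1/2$, the relaxation and all sum-of-squares proofs of constant degree fail up to $m=n^{3/2-\varepsilon}$. For $c=1/2$ they fail up to $m=n^{9/7-\varepsilon}$.

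**Key words:** satisfiability problem, semidefinite programming, covering problem, random formula, sum of squares.

## 1. Introduction

Let $\mathcal S$ be a family of nonempty subsets of a set $V$ of $n$ variables, and let $G$ be a graph on $V$. The *covering formula* $\Phi(\mathcal S,G)$ has the clauses

$$\bigvee_{i\in S}p_i\quad(S\in\mathcal S),\qquad \neg p_i\vee\neg p_j\quad(ij\in E(G)).$$

De Klerk, van Maaren and Warners [9] introduced a semidefinite relaxation of satisfiability with one constraint per clause, now called the gap relaxation. Their central result [9, Theorem 6.1] is that it refutes $\Phi(\mathcal S,G)$ when $\mathcal S$ partitions $V$ into $N$ sets and $G$ partitions $V$ into $M<N$ cliques. This covers the mutilated chessboard formulas and the pigeonhole formulas, the latter being exponentially hard for resolution [16]. They also proved that the relaxation decides 2SAT, and that it never refutes a formula consisting of 3-clauses only.

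We show that the same relaxation succeeds far beyond the reach of their counting argument. Theorem 2.1 gives a deterministic criterion that contains their theorem. For example, if $G$ is a partition into $M$ cliques and $\mathcal S$ is a regular family of $\ell$-sets, the relaxation succeeds whenever

$$M<n/(\ell-\mu),$$

where $\mu\in[0,1]$ is a normalized least eigenvalue of $\mathcal S$. Counting gives only $M<n/\ell$. The cliques can be dispensed with as well. By Theorem 3.1, it is enough that $G$ has bounded degree and is far from bipartite, when $\mathcal S$ consists of sufficiently many, but still $O(n)$, random triples. That theorem also applies to 2SAT formulas with arbitrary signs, when the 3-clauses have random signs.

The main consequence concerns random (2+p)-SAT [21], that is, formulas with $cn$ random 2-clauses and $m$ random 3-clauses. De Klerk and van Maaren [8] studied the gap relaxation on such mixtures empirically. For $c<1$ the 2-clauses are satisfiable with high probability [7], and Achlioptas, Beame and Molloy [1] proved that resolution then needs size $2^{\Omega(n)}$ for every $m=O(n)$. The best polynomial-time refutation known to us in this range ignores the 2-clauses and needs order $n^{3/2}$ 3-clauses (Feige and Ofek [11]). Theorem 5.1 shows that, for fixed $c$,

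*a linear number of 3-clauses suffices for the gap relaxation if and only if $c>1/2$.*

The same equivalence holds for sum-of-squares proofs of any constant degree at least four. Thus the simplest semidefinite relaxation already attains the best threshold in that hierarchy, and this threshold is half of the one for resolution.

Stronger relaxations of SAT are treated by Anjos [4] and by Sinjorgo and Sotirov [23]. For random constraint satisfaction problems, the power of sum-of-squares proofs is described by Allen, O'Donnell and Witmer [2], by Kothari, Mori, O'Donnell and Witmer [20], and most generally by Chan, d'Orsi and Xu [6]. The upper bounds of [6] apply to mixtures of clause types, but only to fully random instances of sufficiently large density. They do not locate a threshold in $c$, and they do not allow the 2-clauses to be chosen arbitrarily.

Several of our tools are borrowed. For genuine truth assignments, the bound $1/(\ell-\mu)$ of Section 2 is Hoffman's bound when $\ell=2$, and it follows from the hypergraph bound of Filmus, Golubev and Lifshitz [12] in general. Our point is that the gap relaxation already implies it. Lemma 2.2 uses the rounding of Goemans and Williamson [13]. The idea that random 3-clauses force nearly unbiased solutions goes back to Feige [10]. The use of Grothendieck's inequality for sparse random matrices follows Guédon and Vershynin [15]. The construction in Section 4 is that of Grigoriev [14] and Schoenebeck [22], applied after contracting the 2-clauses.

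The remainder of this section recalls the relaxation. Section 2 treats deterministic covering formulas, and Section 3 treats random 3-clauses added to a fixed 2SAT formula. Section 4 contains the lower bound, and Section 5 the threshold. We end with some open questions.

### 1.1. THE GAP RELAXATION

We represent $p_i$ by $x_i\in\{-1,1\}$, with $1$ meaning true, so that a literal is $\lambda=\pm x_i$. The literals of a clause belong to distinct variables. Let $\mathcal E$ be the set of Gram matrices $X$ of unit vectors $v_0,v_1,\dots,v_n$. For $\lambda=\pm x_i$ put

$$v_\lambda=\pm v_i,\qquad y_\lambda=\langle v_0,v_\lambda\rangle,\qquad z_\lambda=(1+y_\lambda)/2 .$$

We write $y$ and $z$ for the vectors of these values on the positive literals. A clause $C$ of length $\ell$ defines the function

$$g_C(X)=\Big\|\sum_{\lambda\in C}v_\lambda\Big\|^2-2\sum_{\lambda\in C}y_\lambda-\ell(\ell-2).$$

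The relaxation (D) of [9] asks for $X\in\mathcal E$ with $g_C(X)\le0$ for all clauses $C$ of $\Phi$. One has $\operatorname{gap}(\Phi)=0$ if such an $X$ exists. Otherwise $\operatorname{gap}(\Phi)=\infty$, and $\Phi$ is unsatisfiable.

An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. Random clauses are drawn independently and uniformly, with replacement.

### 1.2. COMPUTING A CERTIFICATE

Write $g_C(X)=\langle G_C,X\rangle$, with $G_C$ the rational symmetric matrix used in [9]. A *certificate* consists of weights $w_C\ge0$ and a diagonal matrix $D$ of trace zero such that $\sum_C w_CG_C-D$ is positive definite. This is the $(u,w)$-certificate of [9]. All our refutations have a margin, so we never need to solve a semidefinite program exactly.

**LEMMA 1.1.** *Let $0<\eta\le1/2$. Suppose that for each $X\in\mathcal E$ some clause of $\Phi$ has $g_C(X)\ge\eta$. Then $\operatorname{gap}(\Phi)=\infty$, and a rational certificate can be computed in time polynomial in the size of $\Phi$ and in $\log(1/\eta)$.*

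*Proof.* By the minimax theorem, some probability vector $w$ satisfies $\sum w_Cg_C\ge\eta$ on $\mathcal E$. Since $I\in\mathcal E$, semidefinite duality gives a diagonal matrix $D'$ with $\sum w_CG_C\succeq D'$ and $\operatorname{Tr}D'\ge\eta$. If $D$ is the traceless part of $D'$, the least eigenvalue of $\sum w_CG_C-D$ is at least $\eta/(n+1)$.

The diagonal entries of a positive semidefinite matrix lie between zero and its trace, so $D$ lies in a box of polynomial size. The least eigenvalue is a concave Lipschitz function of $(w,D)$. The ellipsoid method maximizes it to within $\eta/(2n+2)$ in the stated time. If $\eta$ is not given, we try $\eta=1/2,1/4,\dots$ in turn. □

## 2. The Gap for Covering Problems without Partitions

### 2.1. LINEAR INEQUALITIES IMPLIED BY THE RELAXATION

**DEFINITION 2.1.** A *block* $B$ of $\Phi$ is a nonempty collection of clauses of $\Phi$ of a common length $\ell$, with positive weights $w_C$ of sum one. For literals $\lambda,\lambda'$ occurring in $B$, let

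$$Q_{\lambda\lambda'}=\frac1\ell\sum_{C\ni\lambda,\lambda'}w_C,\qquad \nu_\lambda=Q_{\lambda\lambda},\qquad p_B(z)=\sum_\lambda\nu_\lambda z_\lambda .$$

For $\ell\ge2$, let $\mu(B)$ be the least eigenvalue of the matrix $(Q_{\lambda\lambda'}/\sqrt{\nu_\lambda\nu_{\lambda'}})$. For $\ell=1$, put $\mu(B)=0$.

The vector $\nu$ is a probability vector. The normalized matrix is positive semidefinite with unit diagonal, so $0\le\mu\le1$ and $\ell-\mu\ge1$.

**LEMMA 2.1.** *For each $X\in\mathcal E$, with $p=p_B(z)$ and $\mu=\mu(B)$,*

$$\sum_{C\in B}w_Cg_C(X)\ \ge\ 4\ell\,(1-p)\big(1-(\ell-\mu)p\big).$$

*Proof.* The row sums of $Q$ are $\ell\nu_\lambda$. Hence $(\sqrt{\nu_\lambda})$ is a unit eigenvector of the normalized matrix, with eigenvalue $\ell$. It follows that

$$Q\succeq\mu\operatorname{diag}(\nu)+(\ell-\mu)\nu\nu^T .$$

Put $\bar v=\sum\nu_\lambda v_\lambda$ and $\bar y=\langle v_0,\bar v\rangle=2p-1$. Then $\|\bar v\|^2\ge\bar y^2$, and so

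$$\frac1\ell\sum_C w_Cg_C(X)=\sum_{\lambda,\lambda'}Q_{\lambda\lambda'}\langle v_\lambda,v_{\lambda'}\rangle-2\bar y-(\ell-2)\ \ge\ \mu+(\ell-\mu)\bar y^2-2\bar y-(\ell-2).$$

The right-hand side equals $(1-\bar y)\big(2-(\ell-\mu)(1+\bar y)\big)$. □

For 2-clauses there is a second inequality, which needs no eigenvalue bound. Call a 2-clause *frustrated* by an assignment if its two literals receive the same value. For a block of 2-clauses, let $\varphi(B)$ be the minimum, over all assignments, of the weight of the frustrated clauses. A satisfiable block may have $\varphi(B)>0$. For the negative clauses of a graph, with equal weights, $\varphi$ is the fraction of edges missed by a maximum cut.

**LEMMA 2.2.** *For a block $B$ of 2-clauses and each $X\in\mathcal E$,*

$$\sum_{C\in B}w_Cg_C(X)\ \ge\ 4\varphi(B)^2-2\sum_{C\in B}w_C\sum_{\lambda\in C}y_\lambda\ =\ 8\Big(\frac{1+\varphi(B)^2}{2}-p_B(z)\Big).$$

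*Proof.* Assign values to the variables by a random hyperplane. If $v_\lambda$ and $v_{\lambda'}$ form an angle $\theta$, the clause $\lambda\vee\lambda'$ is frustrated with probability

$$1-\theta/\pi\le\cos(\theta/2)=\tfrac12\|v_\lambda+v_{\lambda'}\|.$$

Average over the block and apply the Cauchy–Schwarz inequality. This gives $\sum w_C\|v_\lambda+v_{\lambda'}\|^2\ge4\varphi(B)^2$, which is the claim. □

### 2.2. THE COVERING THEOREM

Put $\tau(B)=1/(\ell-\mu(B))$ if $\ell\ne2$, and

$$\tau(B)=\max\Big\{\frac1{2-\mu(B)},\ \frac{1+\varphi(B)^2}{2}\Big\}\qquad\text{if }\ell=2 .$$

We regard $p_B$ as an affine function on $[0,1]^n$, by $z_{\neg\lambda}=1-z_\lambda$.

**THEOREM 2.1.** *Let $B_1,\dots,B_k$ be blocks of a CNF formula $\Phi$. If the linear system*

$$p_{B_j}(z)\ge\tau(B_j)\quad(1\le j\le k),\qquad z\in[0,1]^n,$$

*has no solution, then $\operatorname{gap}(\Phi)=\infty$. If every $z\in[0,1]^n$ violates one of these inequalities by at least $\delta>0$, then a certificate can be computed from $\Phi$ alone, in time polynomial in the size of $\Phi$ and in $\log(1/\delta)$.*

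*Proof.* By compactness, infeasibility implies that such a $\delta\le 1/4$ exists. Let $X\in\mathcal E$, and choose $j$ with $p_{B_j}(z)\le\tau(B_j)-\delta$. If $\tau(B_j)=1/(\ell-\mu)$, both factors in Lemma 2.1 are at least $\delta$. Otherwise Lemma 2.2 gives the lower bound $8\delta$. In either case some clause has $g_C(X)\ge4\delta^2$, and Lemma 1.1 applies. □

Call $\mathcal S$ *regular* if every variable lies in the same number $d\ge1$ of its sets. We then put $\mu(\mathcal S)=\lambda_{\min}(A^TA)/d$, where $A$ is the set–variable incidence matrix.

**COROLLARY 2.1.** *In each of the following cases $\operatorname{gap}(\Phi(\mathcal S,G))=\infty$, and a certificate can be computed in polynomial time.*

(a) *$G$ partitions $V$ into $M$ cliques, and $\mathcal S$ contains $N>M$ disjoint sets.*

(b) *$G$ partitions $V$ into $M$ cliques, $\mathcal S$ is a regular family of $\ell$-sets with $\ell\ge2$, and $M<n/(\ell-\mu(\mathcal S))$.*

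(c) *$G$ is regular of positive degree, a maximum cut misses a fraction $\varphi$ of its edges, $\mathcal S$ is a regular family of triples, and $(3-\mu(\mathcal S))(1-\varphi^2)<2$.*

*Proof.* All blocks below carry equal weights. The negative clauses of a clique $T$ of size $t\ge2$ form a block with $\mu=(t-2)/(t-1)$. It yields $\sum_{i\in T}z_i\le1$, which is trivial for $t=1$. So $\sum_i z_i\le M$ in cases (a) and (b). In case (c), the block of all negative clauses yields $\sum_i z_i\le(1-\varphi^2)n/2$.

A single positive clause is a block with $\mu=0$, and it yields $\sum_{i\in S}z_i\ge1$. Thus $\sum_i z_i\ge N$ in case (a). In cases (b) and (c), the block of all positive clauses has $\mu=\mu(\mathcal S)$ and yields $\sum_i z_i\ge n/(\ell-\mu(\mathcal S))$.

In each case the upper and lower bounds are incompatible, and we may take for $\delta$ their difference divided by $2n$. This is a positive root of a nonzero integer polynomial of degree at most $n$ with coefficients of polynomial length. Hence $\log(1/\delta)$ is polynomially bounded. □

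Part (a) includes [9, Theorem 6.1]. The other parts reach formulas for which counting fails. In (b), if no clique has more than $\ell$ elements, the point $z\equiv1/\ell$ satisfies all clause inequalities and all clique inequalities. In (c), the point $z\equiv1/3$ does so whenever $G$ has no clique of size four.

**EXAMPLE.** The bound in (b) is attained. Let $\mathcal S$ be the lines of a projective space of order $q$ and dimension at least two, with $n$ points. Then $\ell=q+1$, $d=(n-1)/q$ and $A^TA=(d-1)I+J$, so that $n/(\ell-\mu)=d$. A hyperplane has $d$ points and meets every line. If each of $M=d$ cliques contains one of its points, the formula is satisfiable.

## 3. The Gap for Frustrated 2SAT Formulas with Random 3-Clauses

We now take the triples at random and drop all regularity assumptions. The next lemma replaces Lemma 2.1. Let $L$ be either the set of all $2n$ literals or the set of the $n$ positive literals, where $n\ge3$. We write $\operatorname{Av}$ for the average over $L$.

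**LEMMA 3.1.** *Let $\rho:L\to[0,\infty)$ satisfy $\operatorname{Av}\rho=1$, and put $\kappa=\operatorname{Av}\rho^2$. Let $C_1,\dots,C_m$ be random 3-clauses with literals from $L$, where $1\le m\le n^3$. With probability at least $1-1/n$ there are weights $0\le w_k\le8n^3$ such that, for all $X\in\mathcal E$,*

$$\frac1m\sum_{k=1}^m w_k\,g_{C_k}(X)\ \ge\ -6\operatorname{Av}(\rho_\lambda y_\lambda)-170\sqrt{\kappa^3n/m}.$$

*Proof.* Draw $m$ independent uniform triples $(\lambda_1,\lambda_2,\lambda_3)\in L^3$. If the $k$th triple involves three different variables, let $C_k$ be its clause and put $w_k=\rho_{\lambda_1}\rho_{\lambda_2}\rho_{\lambda_3}$. Otherwise draw $C_k$ afresh and put $w_k=0$. The clauses have the required distribution. Also $w_k\le(2n)^3$ and $\mathbb Ew_k^2\le\kappa^3$.

For the $k$th triple choose a matrix $M_k$, whose entries have total absolute value at most $12$, such that

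$$\langle M_k,X\rangle=2\sum_{i<j}\langle v_{\lambda_i},v_{\lambda_j}\rangle-2\sum_i y_{\lambda_i}.$$

Then $w_kg_{C_k}(X)=w_k\langle M_k,X\rangle$.

We first bound the mean. Put $\bar v=\operatorname{Av}(\rho_\lambda v_\lambda)$ and $\bar y=\operatorname{Av}(\rho_\lambda y_\lambda)$. By independence,

$$\mathbb E\big[\rho_{\lambda_1}\rho_{\lambda_2}\rho_{\lambda_3}\langle M_k,X\rangle\big]=6\|\bar v\|^2-6\bar y .$$

Given one literal of the triple, another has the same variable with probability $1/n$. Since $2\rho_\lambda\rho_{\lambda'}\le\rho_\lambda^2+\rho_{\lambda'}^2$, the triples with a repeated variable contribute at most $3\kappa/n$ to the mean of $\rho_{\lambda_1}\rho_{\lambda_2}\rho_{\lambda_3}$. Therefore

$$\mathbb E\big[w_k\langle M_k,X\rangle\big]\ge-6\bar y-36\kappa/n. \tag{1}$$

Next we bound the deviation from the mean. Let

$$H=\sum_k\big(w_kM_k-\mathbb E[w_kM_k]\big),\qquad Z=\max_{s,s'\in\{-1,1\}^{n+1}}|s^THs'|.$$

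Grothendieck's inequality (see [3]) gives $|\langle H,X\rangle|\le2Z$ for all $X\in\mathcal E$. We have $|s^TM_ks'|\le12$, and there are $4^{n+1}$ pairs $(s,s')$. Symmetrization and the maximal inequality for Rademacher sums [5] give

$$\mathbb EZ\le24\sqrt{2(2n+3)\ln2}\ \,\mathbb E\Big(\sum_k w_k^2\Big)^{1/2}\le49\sqrt{\kappa^3mn}.$$

Resampling the $k$th triple changes $Z$ by at most $12(w_k+w_k')$, where $w_k'$ is the new weight. By the Efron–Stein inequality [5], $\operatorname{Var}Z\le288\kappa^3m$. Chebyshev's inequality now gives $Z\le66\sqrt{\kappa^3mn}$ with probability at least $1-1/n$.

Finally, $\kappa\ge1$ and $m\le n^3$ imply $\kappa/n\le\sqrt{\kappa^3n/m}$. Combining this with (1) proves the lemma. □

Let $\Psi$ be any formula of $m_2$ 2-clauses. Let $F$ be the least number of its clauses frustrated by an assignment. Let $b_i$ be the number of positive occurrences of $x_i$ minus the number of negative ones. If $F\ge1$, put

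$$R(\Psi)=\frac{n\,m_2^2\,\|b\|_2^2}{F^4}.$$

**THEOREM 3.1.** *Let $\Psi$ have $F\ge1$, and let $\Lambda$ consist of $m$ random 3-clauses, where $1\le m\le n^3$. Assume one of the following.*

(a) *The signs in $\Lambda$ are uniform, and $m\ge10^5R(\Psi)\,n$.*

(b) *The clauses of $\Lambda$ are positive, $b\le0$, and $m\ge10^5R(\Psi)^3\,n$.*

*Then, with probability at least $1-1/n$, $\operatorname{gap}(\Psi\wedge\Lambda)=\infty$ and a certificate can be computed in polynomial time.*

*Proof.* Write $R=R(\Psi)$ and $h=F^2/m_2$, so that $\sqrt n\,\|b\|_2=h\sqrt R$. Lemma 2.2 with equal weights gives

$$\sum_{C\in\Psi}g_C(X)\ge4h-2b^Ty. \tag{2}$$

If $\|b\|_1\le h$, the right-hand side is at least $2h$, and Lemma 1.1 applies at once. So assume $\|b\|_1>h$.

We will choose $\rho$ and $S>0$ with $\operatorname{Av}(\rho_\lambda y_\lambda)=-b^Ty/S$. Multiply the inequality of Lemma 3.1 by $S/3$ and add it to (2). The terms in $y$ cancel, leaving

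$$\sum_{C\in\Psi}g_C(X)+\frac S{3m}\sum_k w_kg_{C_k}(X)\ \ge\ 4h-\frac{170}3\,S\sqrt{\kappa^3n/m}. \tag{3}$$

In case (a), put $t=\|b\|_2/\sqrt n$. Give the literal $\lambda=\pm x_i$ the value $\tilde\rho_\lambda=t+\max(0,\mp b_i)$, and let $S=\sum\tilde\rho_\lambda$ and $\rho=2n\tilde\rho/S$. Then

$$\sum\tilde\rho_\lambda y_\lambda=-b^Ty,\qquad 2nt\le S\le3nt=3h\sqrt R,\qquad \sum\tilde\rho_\lambda^2\le6nt^2 .$$

Hence $\kappa\le3$, and the subtracted term in (3) is at most $170\sqrt{27}\,h\sqrt{Rn/m}\le3h$.

In case (b), put $S=\|b\|_1$ and $\rho_i=n|b_i|/S$. Then $\kappa=Rh^2/S^2$. Since $S>h$, the subtracted term is at most $57h\sqrt{R^3n/m}\le3h$.

In both cases the left-hand side of (3) is at least $h\ge1/m_2$ throughout $\mathcal E$. Its weights are nonnegative and have polynomially bounded sum. Lemma 1.1 completes the proof. □

**COROLLARY 3.1.** *Fix $d$ and $\gamma>0$. Let $G$ have maximum degree at most $d$, and suppose that at least $\gamma n$ edges must be deleted to make it bipartite. If $\mathcal S$ consists of at least $10^5(d/\gamma)^{12}n$ random triples, then whp the gap relaxation refutes $\Phi(\mathcal S,G)$ in polynomial time.*

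*Proof.* We have $b\le0$, $m_2\le dn$, $\|b\|_2^2\le d^2n$ and $F\ge\gamma n$. So $R\le(d/\gamma)^4$. Apply Theorem 3.1(b), discarding any triples beyond the first $n^3$. □

## 4. Formulas with Gap Zero

We next show that frustration cannot be dispensed with, even for much stronger relaxations.

**DEFINITION 4.1.** A *pseudoexpectation of degree $D$* for $\Phi$ is a linear functional $\tilde{\mathbb E}$ on the real polynomials of degree at most $D$, taken modulo $x_i^2=1$, such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}f^2\ge0$ whenever $2\deg f\le D$;
- $\tilde{\mathbb E}\big[f\prod_{\lambda\in C}(1-\lambda)\big]=0$ for every clause $C$, whenever $\deg f+|C|\le D$.

If one exists, $\Phi$ has no sum-of-squares refutation of degree $D$.

**DEFINITION 4.2.** A *splitting* of a formula $\Psi$ of 2-clauses is a partition of the variables into sets $U,V_1,\dots,V_q$, with $U$ possibly empty, together with an assignment $\xi$ having two properties. Each clause that meets $U$ contains a literal on $U$ that is true under $\xi$. Each other clause lies within one $V_j$ and is not frustrated by $\xi$. The *coarseness* of the splitting is

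$$\chi=\Big(|U|^2+\sum_j|V_j|^2\Big)\Big/n^2\ \ge\ 1/n .$$

Fix a splitting, and let $\Lambda$ consist of $m\ge n$ 3-clauses whose triples of variables are independent and uniform. Their signs may be arbitrary. For $I\subseteq\{1,\dots,m\}$, let $H_I$ be the set of those $j\ge1$ for which the clauses indexed by $I$ contain an odd total number of occurrences of variables of $V_j$. Note that $H_{I\triangle I'}=H_I\triangle H_{I'}$.

For $0<\delta<1$ choose $0<c_\delta\le1/3$ such that $6e^{17/2}(3c_\delta)^{(1-\delta)/2}\le1/2$, and put

$$r=c_\delta\,\chi^{-1}(m\chi)^{-2/(1-\delta)}.$$

**LEMMA 4.1.** *Let $n\ge6$. With probability at least $1-2r^{-(1-\delta)/2}$, every $I$ with $1\le|I|\le r$ satisfies $|H_I|>\delta|I|$.*

*Proof.* Fix $I$ of size $s\le r$, and put $k=3s$. Suppose first that the $k$ variable occurrences are independent and uniform. Conditioning on distinct variables within each clause increases any probability by a factor of at most $(1-3/n)^{-s}\le2^s$.

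Put $p_0=|U|/n$ and $p_j=|V_j|/n$. For $\theta,\zeta>0$, the multinomial formula shows that $\mathbb E\,\theta^{|H_I|}$ equals $k!$ times the coefficient of $\zeta^k$ in

$$e^{p_0\zeta}\prod_{j\ge1}\big(\cosh p_j\zeta+\theta\sinh p_j\zeta\big).$$

All coefficients are nonnegative, and $\cosh u+\theta\sinh u\le\exp(u^2/2+\theta u)$ for $u\ge0$. Hence

$$\mathbb E\,\theta^{|H_I|}\le k!\,\zeta^{-k}\exp\big(p_0\zeta+\theta\zeta+\chi\zeta^2/2\big).$$

Take $\zeta=\sqrt{k/\chi}$ and $\theta=\sqrt{k\chi}$. Then $\theta\le1$, because $m\chi\ge1$ implies $3r\chi\le1$. Since $p_0\le\sqrt\chi$, the bound is at most $e^{5k/2}\theta^k$. By Markov's inequality, $|H_I|\le\delta s$ has probability at most $e^{15s/2}\theta^{(3-\delta)s}$.

Multiply by $2^s$ and by $\binom ms\le(em/s)^s$. The probability that some set of size $s$ fails is at most

$$\Big(6e^{17/2}\,m\chi\,(3s\chi)^{(1-\delta)/2}\Big)^s\le\Big(\tfrac12(s/r)^{(1-\delta)/2}\Big)^s\le s\,2^{-s}\,r^{-(1-\delta)/2}.$$

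Summing over $s$ gives the result. □

**THEOREM 4.1.** *Suppose that $D=\lfloor\delta r/4\rfloor\ge4$. With probability at least $1-2r^{-(1-\delta)/2}$, the formula $\Psi\wedge\Lambda$ has gap zero and has a pseudoexpectation of degree $D-1$.*

*Proof.* We have $16\le r\le n/3$, so Lemma 4.1 applies. Assume its conclusion.

Introduce variables $t_1,\dots,t_q$ with $t_j^2=1$, and write $t^T=\prod_{j\in T}t_j$. Substitute $x_i=\xi_i$ for $i\in U$, and $x_i=\xi_it_j$ for $i\in V_j$. For each clause of $\Psi$, the product $(1-\lambda)(1-\lambda')$ becomes identically zero. The product of the three literals of the $k$th clause of $\Lambda$ becomes $\sigma_kt^{H_{\{k\}}}$, for some $\sigma_k=\pm1$. The substitution does not increase degrees, so it suffices to define $\tilde{\mathbb E}$ in the new variables.

Call $I$ *short* if $|I|\le r/4$. Call a set $T$ with $|T|\le D$ *derivable* if $T=H_I$ for some short $I$. By Lemma 4.1 this $I$ is unique. Put $\tilde{\mathbb E}t^T=\prod_{k\in I}\sigma_k$ if $T$ is derivable, and $\tilde{\mathbb E}t^T=0$ otherwise. We claim that

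$$\tilde{\mathbb E}\,t^{T\triangle T'}=\tilde{\mathbb E}\,t^T\cdot\tilde{\mathbb E}\,t^{T'}\quad\text{if $T$ is derivable and }|T'|,\,|T\triangle T'|\le D. \tag{4}$$

Let $T=H_I$ with $I$ short. If $T'=H_{I'}$ with $I'$ short, then $|I\triangle I'|\le r/2$ and $|H_{I\triangle I'}|\le D\le\delta r/4$. Lemma 4.1 shows that $I\triangle I'$ is short, and (4) follows. By symmetry, $T'$ is derivable whenever $T\triangle T'$ is. If neither is derivable, both sides of (4) vanish.

On sets of size at most $D/2$, write $T\sim T'$ if $T\triangle T'$ is derivable. By (4) this is an equivalence relation. The moment matrix $(\tilde{\mathbb E}t^{T\triangle T'})$ is block diagonal with respect to its classes. On the class of $T_0$, its entries are $\tilde{\mathbb E}t^{T\triangle T_0}\cdot\tilde{\mathbb E}t^{T'\triangle T_0}$. So the moment matrix is positive semidefinite.

Singletons are short. For a clause $\lambda_1\vee\lambda_2\vee\lambda_3$ of $\Lambda$, (4) therefore gives

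$$\tilde{\mathbb E}\big[(1-\lambda_1\lambda_2\lambda_3)f\big]=0\qquad(\deg f\le D-3). \tag{5}$$

Since $\prod_i(1-\lambda_i)=(1-\lambda_1\lambda_2\lambda_3)(1-\lambda_1-\lambda_2-\lambda_3)$, we have a pseudoexpectation of degree $D-1$.

Finally, put $x_0=1$ and $X_{ij}=\tilde{\mathbb E}[x_ix_j]$, so that $X\in\mathcal E$. For a 2-clause, $g_C(X)=2\,\tilde{\mathbb E}[(1-\lambda)(1-\lambda')]=0$. For a 3-clause,

$$g_C(X)=-2\,\tilde{\mathbb E}\big[(1-\lambda_1\lambda_2\lambda_3)(\lambda_1+\lambda_2+\lambda_3)\big]=0$$

by (5). Hence the gap is zero. □

Taking $\delta=\varepsilon$ gives the following.

**COROLLARY 4.1.** *Fix $0<\varepsilon<1/2$. Suppose that $\Psi$ has a splitting of coarseness $O(1/n)$, and that $n\le m=\Delta n\le n^{3/2-\varepsilon}$. Then whp $\Psi\wedge\Lambda$ has gap zero and a pseudoexpectation of degree $\Omega(n\Delta^{-2/(1-\varepsilon)})$. This degree is $\Omega(n^\varepsilon)$, and it is $\Omega(n)$ for bounded $\Delta$.*

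The corollary applies to $\Phi(\mathcal S,G)$ with random triples when $G$ is bipartite and has components of bounded size. So in Corollary 3.1 the distance from bipartiteness makes the difference between $O(n)$ and $n^{3/2-o(1)}$ triples.

## 5. The Gap for Random (2+p)-SAT Problems

Fix $c>0$, and let $\Psi_c$ consist of $\lfloor cn\rfloor$ random 2-clauses. Its *graph* has one edge for each clause, joining the two variables. Whp at most $\log n$ clauses repeat the pair of an earlier clause. The other edges form a uniformly random simple graph, given their number. The signs are independent of the graph. For $c<1$, the formula $\Psi_c$ is whp satisfiable [7].

### 5.1. FRUSTRATION AND SPLITTINGS OF RANDOM 2SAT FORMULAS

**LEMMA 5.1.** *There is an absolute constant $K_0$ such that, for $1/2<c\le1$, whp $\Psi_c$ has a subformula $\Psi$ with $F\ge1$ and $R(\Psi)\le K_0(c-1/2)^{-6}$.*

*Proof.* Discard the repeated pairs, and let $\Psi$ consist of the clauses on the 2-core of the remaining graph. Let $\beta\in(0,1)$ solve $1-\beta=e^{-2c\beta}$. Whp the 2-core has $m_2=(c\beta^2+o(1))n$ edges and $(\beta-2c\beta(1-\beta)+o(1))n$ vertices [17]. The number of edges thus exceeds the number of vertices by $\big(\beta(c(2-\beta)-1)+o(1)\big)n$. Since $2c=-\ln(1-\beta)/\beta$,

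$$c(2-\beta)-1=\sum_{k\ge2}\frac{k-1}{2k(k+1)}\,\beta^k\ \ge\ \frac{\beta^2}{12}.$$

Delete the components of the 2-core that are cycles, and suppress all vertices of degree two. The resulting multigraph has minimum degree at least three and the same excess of edges over vertices. So it has $e'\ge\beta^3n/13$ edges and at most $2e'/3$ vertices. Its edges correspond to edge-disjoint paths of the 2-core, possibly closed.

Fix values for the vertices of this multigraph, and now reveal the signs. Each path, independently and with probability $1/2$, contains a frustrated clause under every extension of these values. By Hoeffding's inequality and a union bound,

$$\Pr\big(F\le e'/100\big)\le2^{2e'/3}\exp\big(-2(0.49)^2e'\big)=o(1).$$

Hence whp $F\ge\beta^3n/1300$.

Given the graph, the $b_i$ are independent, and $b_i$ is a sum of $d_i$ random signs, where $d_i$ is the degree in the 2-core. Thus $\|b\|_2^2$ has mean $2m_2$ and variance at most $2\sum d_i^2$. As $\mathbb E\sum d_i^2=O(n)$, whp $\|b\|_2^2\le3m_2$. Also $m_2\le2\beta^2n$ whp. Therefore

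$$R(\Psi)\le3nm_2^3/F^4\le24\cdot1300^4\,\beta^{-6}.$$

Finally, $1-\beta\le1/(1+2c\beta)$ gives $\beta\ge(2c-1)/(2c)\ge c-1/2$. □

**LEMMA 5.2.** *If $c<1/2$, then whp $\Psi_c$ has a splitting of coarseness $O(1/n)$. If $c=1/2$, then whp it has a splitting of coarseness at most $n^{-6/7+o(1)}$.*

*Proof.* We may assume that $\Psi_c$ has a satisfying assignment $\xi^*$. We use repeatedly that clauses forming a forest admit an assignment that frustrates none of them.

Let $c<1/2$. Whp all components of the graph have size $O(\log n)$, and $O(\log n)$ of them contain a cycle or a repeated pair [19]. Whp the sum of the squared component sizes is $O(n)$ [18]. Let $U$ be the union of the components containing a cycle or a repeated pair, with the values $\xi^*$. Let the $V_j$ be the other components. This is the required splitting.

Let $c=1/2$. Order all pairs of variables at random, and take initial segments of this order. This couples the graph of $\Psi_c$ with the binomial random graph $G=G(n,1/n)$ so that, whp, all but at most $n^{4/7}$ *exceptional* clauses lie on distinct edges of $G$.

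Let $\Gamma(v)$ be the size of the component of $v$ in $G$. Comparison with a critical branching process with binomial offspring gives the standard bound $\Pr(\Gamma(v)\ge k)=O(k^{-1/2})$. Put $s=\lceil n^{2/7}\rceil$. The bound has three consequences.

1. The expected number of vertices with $\Gamma(v)>s$ is $O(ns^{-1/2})$.
2. The expectation of $\sum_v\min(\Gamma(v),s)$ is $O(ns^{1/2})=O(n^{8/7})$.
3. The expected number of edges on cycles is $O(\sqrt n)$. Indeed, a pair is such an edge with probability at most $1/n$ times the probability that its ends are connected, so this number is at most $\mathbb E\Gamma(v)$.

Let $W$ contain the variables of the exceptional clauses and the ends of all edges of $G$ on cycles. Then $G-W$ is a forest. A tree with $k$ vertices can be broken into pieces of size at most $s$ by deleting at most $k/s$ vertices: root it, and repeatedly delete a lowest vertex whose subtree has more than $s$ vertices. Do this for each tree of $G-W$ with more than $s$ vertices, and add the deleted vertices to $W$. Since $ns^{-3/2}\le n^{4/7}$, Markov's inequality gives, whp,

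$$|W|\le n^{4/7+o(1)},\qquad \sum_v\min(\Gamma(v),s)\le n^{8/7+o(1)}.$$

Take the literals on $W$ that are true under $\xi^*$, and close this set under the implications $\neg\lambda\to\lambda'$ given by the clauses $\lambda\vee\lambda'$. All literals of the closure are true under $\xi^*$. Let $U$ be the set of their variables, with the values $\xi^*$. A clause with a false literal on $U$ has its other literal in the closure. Thus every clause meeting $U$ contains a true literal on $U$.

For its first $O(\log n)$ steps, the exploration of the literals implied by a given literal is dominated by a branching process with binomial offspring of mean $1/2+o(1)$. The total size of this process has an exponential tail. So whp no literal implies more than $O(\log n)$ others, and $|U|\le n^{4/7+o(1)}$.

The clauses not meeting $U$ form a forest on the remaining variables. Let the $V_j$ be its components. The one containing $v$ has size at most $\min(\Gamma(v),s)$. Hence $|U|^2+\sum_j|V_j|^2\le n^{8/7+o(1)}$. □

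### 5.2. THE THRESHOLD

**THEOREM 5.1.** *There is an absolute constant $K$ with the following property. Fix $c>0$ and $0<\varepsilon<1/4$. Let $\Phi$ consist of $\lfloor cn\rfloor$ random 2-clauses and $m=\Delta n\ge n$ random 3-clauses, all with uniform signs.*

(a) *If $c>1/2$ and $\Delta\ge K\max\{1,(c-1/2)^{-6}\}$, then whp $\operatorname{gap}(\Phi)=\infty$, and a certificate can be computed in polynomial time.*

(b) *If $c<1/2$ and $m\le n^{3/2-\varepsilon}$, then whp $\operatorname{gap}(\Phi)=0$, and $\Phi$ has no sum-of-squares refutation of degree less than $\Omega(n\Delta^{-2/(1-\varepsilon)})$, which is $\Omega(n^\varepsilon)$.*

(c) *If $c=1/2$ and $m\le n^{9/7-\varepsilon}$, then whp $\operatorname{gap}(\Phi)=0$, and $\Phi$ has no sum-of-squares refutation of degree less than $\Omega(n^\varepsilon)$.*

*Proof.* The 3-clauses are independent of the 2-clauses, so we may condition on the latter.

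For (a), discard clauses so that $c\le1$ and $m\le n^3$. Apply Theorem 3.1(a) to the subformula of Lemma 5.1. A certificate for a subformula is a certificate for $\Phi$, with the same margin.

Part (b) follows from Lemma 5.2 and Corollary 4.1.

For (c), apply Theorem 4.1 with $\delta=\varepsilon$ to the splitting of Lemma 5.2. Since $r$ decreases with $\chi$, we have $r\ge n^{a-o(1)}$, where

$$a=\frac67-\frac{6/7-2\varepsilon}{1-\varepsilon}=\frac{8\varepsilon}{7(1-\varepsilon)}>\varepsilon .$$

This gives the stated degree, and the failure probability tends to zero. □

Achlioptas, Beame and Molloy [1] proved that, for fixed $c<1$ and fixed $\Delta$, whp every resolution refutation of $\Phi$ has size $2^{\Omega(n)}$. Together with part (a) this gives a separation.

**COROLLARY 5.1.** *For fixed $1/2<c<1$ and fixed $\Delta\ge K(c-1/2)^{-6}$, whp the gap relaxation refutes $\Phi$ in polynomial time, while every resolution refutation has size $2^{\Omega(n)}$.*

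These formulas have $O(n)$ clauses of length at most three. So the resolution bound is exponential in the number of clauses, whereas for the pigeonhole formulas it is exponential only in its cube root.

## 6. Remarks and Further Research

In the usual parametrization of (2+p)-SAT there are $\alpha n$ clauses, a fraction $p$ of which have length three. Thus $c=(1-p)\alpha$ and $\Delta=p\alpha$. For $p$ close to one, Theorem 5.1 places the transition of the gap relaxation at

$$\alpha=\frac{1/2+O\big((1-p)^{1/6}\big)}{1-p},$$

while polynomial-size resolution refutations require $\alpha\ge1/(1-p)$.

We have made no attempt to optimize the constants, and three questions remain open. First, we do not know whether the exponent $6$ in Theorem 5.1(a) is optimal, and we have not proved that the required density tends to infinity as $c$ decreases to $1/2$. Second, at $c=1/2$ there is a range between our lower bound $n^{9/7-\varepsilon}$ and the upper bound $O(n^{3/2})$ of [11]. Third, our argument for random 3-clauses uses the fact that their constraints hold with equality at $X=I$. For clauses of length four or more there is slack at that point, and the corresponding threshold in $c$ is unknown to us.
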